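\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\llow}{\underline{\lambda}}
\newcommand{\sms}{s_{\mathrm{ms}}}
\newcommand{\spath}{s_{\mathrm{path}}}
\newcommand{\ams}{\alpha_{\mathrm{ms}}}
\newcommand{\astab}{\alpha_{\mathrm{st}}}
\newcommand{\aall}{\alpha_{\mathrm{all}}}
\newcommand{\fin}{\mathrm{in}}
\newcommand{\fout}{\mathrm{out}}

\title{Almost Sure Compute Efficiency and Serial Runtime Tradeoffs\\ for Stochastic Momentum Methods}
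\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{morwani} proved lower bounds on the serial runtime of heavy ball (HB) and Accelerated SGD (ASGD) at each batch size, for noiseless linear regression with Gaussian covariates. Their bounds concern the second moment of the error, which rare runs can dominate, so they do not exclude that almost every run is much faster.

We prove the lower bounds almost surely. For every spectrum, batch size $B$ and mean-square stable choice of hyperparameters, the risk along an individual HB run has contraction gap $O(\min\{B\lmin/\Tr(H),\kappa^{-1/2}\})$. The bound extends to all hyperparameters, including those for which the expected risk diverges, if $\lmin$ is replaced by the $k_0$-th smallest eigenvalue for an absolute constant $k_0$. We prove the corresponding statements for ASGD on arbitrary spectra, where the earlier bound covered only power laws, and we give matching upper bounds for both methods. We also show that the thresholds for almost sure and mean-square divergence agree up to an absolute constant, uniformly in the spectrum, batch size and momentum.
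\end{abstract}

\section{Introduction}
A minibatch method is judged by its serial runtime, which counts steps, and by its compute efficiency (CE), which is inversely proportional to the number of samples it uses. If the risk shrinks by a factor $1-\alpha$ per step at batch size $B$, these scale as $1/\alpha$ and $\alpha/B$. For Gaussian linear regression with covariance $H$ and condition number $\kappa$, the main theorem of \citet{morwani} says that heavy ball \citep{polyak} has
\begin{equation}\label{eq:source}
\alpha\lesssim\min\Big\{\frac{B\lmin}{\Tr(H)},\ \frac1{\sqrt\kappa}\Big\}.
\end{equation}
Its CE is therefore never of higher order than that of SGD. They also bound the gap of ASGD \citep{jain,kidambi} when the eigenvalues decay as $i^{-a}$ with $a>1$.

In these results $1-\alpha$ is the spectral radius of the covariance recursion. Upper bounds on a second moment transfer to individual runs by Markov's inequality, but lower bounds do not. Consider scalar SGD with unit step size, $w_{t+1}=(1-x_t^2)w_t$ with $x_t\sim\mathcal N(0,1)$. The expected risk doubles at every step. Yet $\E|1-x_t^2|<0.97$, so almost every run converges geometrically.

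Thus \eqref{eq:source} could fail to describe training for two reasons. A typical run could contract much faster than the second moment. Also, tuning on observed runs could select hyperparameters that a second-moment analysis discards as unstable. The gap is small when $\kappa$ is large, so a small discrepancy per step would be enough to change the conclusion.

\subsection{Contributions}
We study the \emph{pathwise} contraction factor, the almost sure limit of $\mathcal R(w_t)^{1/t}$, where $\mathcal R$ is the risk.

\begin{center}\textbf{The HB lower bound holds on almost every run.}\end{center}

Theorem~\ref{thm:hb} proves \eqref{eq:source} for the pathwise gap, for every spectrum and every mean-square stable choice of hyperparameters. This implies the second-moment bound. The theorem also covers all remaining hyperparameters, with the $k_0$-th smallest eigenvalue in place of $\lmin$. This substitution costs only a constant for power laws, with or without additional large spikes.

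\begin{center}\textbf{One scalar equation gives the ASGD tradeoff for every spectrum.}\end{center}

Theorem~\ref{thm:asgd} determines the optimal ASGD gap up to constants, pathwise and in mean square. It shows that the power-law bound of \citet{morwani} is attained, and that ASGD has no advantage in order over HB when $a<1$. It also identifies the ASGD critical batch size with an effective dimension of $H$. Table~\ref{tab} summarizes these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\toprule
Spectrum & Algorithm & Optimal serial runtime & Critical batch size\\
\midrule
arbitrary & HB & $\frac{\Tr(H)}{B\lmin}+\sqrt\kappa$ & $\sum_i\frac{\lambda_i}{\sqrt{\lmin\lmax}}$\\[5pt]
arbitrary & ASGD & $\frac1{\Psi^{-1}(B\lmin)}+\sqrt\kappa$ & $\sum_i\frac{\lambda_i}{\lambda_i+\sqrt{\lmin\lmax}}$\\[3pt]
\midrule
$i^{-a}$, $a>1$ & HB & $d^a/B+d^{a/2}$ & $d^{a/2}$\\
$i^{-a}$, $a>1$ & ASGD & $(d^a/B)^{a/(2a-1)}+d^{a/2}$ & $d^{1/2}$\\
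$i^{-a}$, $0\le a<1$ & both & $d/B+d^{a/2}$ & $d^{1-a/2}$\\
\bottomrule
\end{tabular}
\caption{Two-sided bounds, valid both pathwise and in mean square. The function $\Psi$ is defined in \eqref{eq:Psi}. The first two rows optimize over mean-square stable hyperparameters, and the last three over all hyperparameters.}
\label{tab}
\end{table}

\begin{center}\textbf{Almost sure divergence begins within a constant of mean-square divergence.}\end{center}

This is Theorem~\ref{thm:each}, which makes no assumption on the spectrum. It is what allows us to optimize over hyperparameters whose expected risk diverges.

\section{Related Work}
\paragraph{Acceleration in Mean Square.}
The closest work is \citet{morwani}, whose model and algorithms we adopt. It extends the two-dimensional lower bound of \citet{kidambi}. \citet{lee} analyze minibatch HB in a proportional limit. \citet{garg} prove a linear speedup in $B$ for classical momentum with bounded per-sample Hessians, which is the counterpart in their setting of our HB upper bound. \citet{wang} obtain critical learning rates and expected-risk scaling laws for Polyak and Nesterov momentum under power laws with label noise.

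For ASGD, \citet{jain} and \citet{liu} prove upper bounds. At $B=1$ and $a>1$, the runtime of \citet{jain} is $d^{(a+1)/2}$, against $d^{a^2/(2a-1)}$ here. The acceleration exponent $2-1/a$ behind this rate also appears for time-dependent momentum in \citet{yv} and \citet{ferbach}. Methods with more buffers can be faster \citep{yarotsky} and are outside our scope.

\paragraph{Divergence Thresholds.}
Lyapunov exponents have been used to describe heavy tails and the stability of SGD \citep{gurbuz,ziyin,chemnitz}. \citet{meterez} observe that mean-square and Lyapunov stability usually nearly coincide, although heavy tails can separate them. We know of no earlier comparison that is uniform in the momentum, or of a pathwise version of \eqref{eq:source}.

\paragraph{Origin of the Techniques.}
Our second-moment expansion is the propagator expansion of \citet{vky} and \citet{yv}, and \eqref{eq:q} is a form of the secular function of \citet{morwani}. Logarithms of quadratic forms are classical test functions for stochastic stability \citep{khas}. Lemma~\ref{lem:log} is a degree-free relative of the inequality of \citet{cw}, in the spirit of \citet{nsv}, and uses the Gaussian rotation of Maurey and Pisier. Lemma~\ref{lem:turan} is a two-term case of Tur\'an's lemma \citep{nazarov}. As the momentum parameter tends to one, HB becomes a random Schr\"odinger recursion, whose weak-noise expansion is anomalous at certain frequencies \citep{derrida}. We avoid such expansions by using the positivity theorem of \citet{furstenberg}.

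\section{Background and Preliminaries}
\paragraph{Definitions.}
The symbols $\lesssim$, $\gtrsim$ and $\eqsim$ hide absolute constants unless stated otherwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\rho(\cdot)$ for the spectral radius.

Each step draws $B$ fresh samples $x\sim\mathcal N(0,H)$ in $\mathbb R^d$ with labels $\langle w^*,x\rangle$. The eigenvalues of $H$ are $\lmax=\lambda_1\ge\dots\ge\lambda_d=\lmin>0$, and $\kappa=\lmax/\lmin$. The risk is $\mathcal R(w)=\frac12|H^{1/2}(w-w^*)|^2$.

\paragraph{Background.}
With minibatch gradient $g_t$ and $\mu_{-1}=0$, ASGD is
\[
\mu_t=\beta\mu_{t-1}+(1-\beta)g_t,\qquad w_{t+1}=w_t-\eta(\mu_t+\zeta g_t),
\]
where $\eta>0$, $0<\beta<1$ and $\zeta\ge0$. HB is the case $\zeta=0$.

\begin{proposition}\label{prop:exist}
For each choice of $(H,B,\eta,\beta,\zeta)$ there are numbers $\spath\le\sms$ such that, for every $w_0\ne w^*$,
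\[
(\E\,\mathcal R(w_t))^{1/t}\to\sms
\qquad\text{and}\qquad
\mathcal R(w_t)^{1/t}\to\spath\quad\text{almost surely}.
\]
Moreover, $\sms$ is the spectral radius of the exact covariance recursion.
\end{proposition}

The proof is in Appendix~\ref{app:helper}. For either algorithm, define three optimal gaps by taking suprema over its hyperparameters:
\[
\ams=\sup\,(1-\sms),\qquad
\astab=\sup_{\sms<1}(1-\spath),\qquad
\aall=\sup\,(1-\spath).
\]
Then $\ams\le\astab\le\aall$. \citet{morwani} bound $\ams$, after changing the noise covariance by a constant factor.

Throughout, $k_0$ is the absolute integer constant of Lemma~\ref{lem:many}, and
\[
\llow=\lambda_{\max\{1,\,d-k_0+1\}}.
\]

\section{Almost Sure Compute Efficiency Bounds}
\subsection{Heavy Ball}
\begin{theorem}[HB, arbitrary spectra]\label{thm:hb}
Let $G_{\mathrm{HB}}(\lambda)=\min\{B\lambda/\Tr(H),\sqrt{\lambda/\lmax}\}$. For every $H$ and $B\ge1$, HB satisfies
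\[
\ams\eqsim\astab\eqsim G_{\mathrm{HB}}(\lmin),
\qquad
\aall\lesssim G_{\mathrm{HB}}(\llow).
\]
\end{theorem}

Almost every run of mean-square stable HB therefore has CE of order at most $\lmin/\Tr(H)$, which SGD attains. If $\llow\lesssim\lmin$, tuning beyond mean-square stability gains at most a constant factor.

\subsection{Accelerated SGD}
Define
\begin{equation}\label{eq:Psi}
\delta_*=\min\Big\{\frac B{\Tr(H)},\frac1{\lmax}\Big\},
\qquad
\Psi(x)=\sum_{i=1}^d\frac{x^2\lambda_i}{x+\delta_*\lambda_i}.
\end{equation}
Here $\delta_*$ is the scale of the largest stable SGD step, and $\Psi$ is an increasing bijection of $(0,\infty)$.

\begin{theorem}[ASGD, arbitrary spectra]\label{thm:asgd}
Let $G_{\mathrm{ASGD}}(\lambda)=\min\{\Psi^{-1}(B\lambda),\sqrt{\lambda/\lmax}\}$. For every $H$ and $B\ge1$, ASGD satisfies
\[
\ams\eqsim\astab\eqsim G_{\mathrm{ASGD}}(\lmin),
\qquad
\aall\lesssim G_{\mathrm{ASGD}}(\llow).
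\]
In particular, $\astab\eqsim\kappa^{-1/2}$ if and only if
\[
B\gtrsim B^{\mathrm{crit}}_{\mathrm{ASGD}}:=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\sqrt{\lmin\lmax}}.
\]
\end{theorem}

Replacing $\delta_*$ by zero in $\Psi$ gives the HB formula. The advantage of ASGD comes from the directions with $\delta_*\lambda_i\gg x$, where the direct gradient step damps the noise.

\begin{corollary}[Power-law spectra]\label{cor:power}
Let $\lambda_i\eqsim i^{-a}$, and let constants depend on $a$ and on the constants in this assumption. For $a>1$,
\[
\ams\eqsim\aall\eqsim
\begin{cases}
\min\{Bd^{-a},\,d^{-a/2}\}&\text{for HB},\\[2pt]
\min\{(Bd^{-a})^{a/(2a-1)},\,d^{-a/2}\}&\text{for ASGD}.
\end{cases}
\]
For $0\le a<1$, both methods have $\ams\eqsim\aall\eqsim\min\{B/d,\,d^{-a/2}\}$.
\end{corollary}

\subsection{Fixed Hyperparameters}
Both theorems follow from bounds for each hyperparameter choice. Set
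\[
\eps=1-\beta,\qquad h=\eta(1-\beta)(1+\zeta),\qquad\delta=\beta\eta\zeta,
\]
so that $w_{t+1}=w_t+\beta(w_t-w_{t-1})-hg_t-\delta(g_t-g_{t-1})$. The admissible pairs $(h,\delta)$ are exactly those with $\delta\ge0$ and $\beta h>\eps\delta$. Define
\[
\Gamma(\lambda)=\min\Big\{\eps+\delta\lambda,\frac{h\lambda}{\eps+\delta\lambda}\Big\},\qquad
L(\lambda)=\frac{h\lambda+\delta^2\lambda^2}{\eps+\delta\lambda},\qquad
\Theta=(h+\delta)\lmax+\frac1B\sum_{i=1}^dL(\lambda_i).
\]
At curvature $\lambda$, the function $\Gamma$ measures the noiseless gap and $L$ the amplification of noise. Both are nondecreasing, and $L(\lambda)\ge\delta\lambda$, since $L(\lambda)=\delta\lambda+(h-\eps\delta)\lambda/(\eps+\delta\lambda)$. For HB, $\Theta=\eta\big((1-\beta)\lmax+\Tr(H)/B\big)$.

\begin{theorem}[Divergence threshold and pathwise gap]\label{thm:each}
There is an absolute constant $C_*$ such that, for every $(H,B,\eta,\beta,\zeta)$:
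\begin{enumerate}
\item[(a)] If $\Theta\le1/100$, then $1-\sms\ge\Gamma(\lmin)/4$.
\item[(b)] If $\Theta\ge C_*$, then $\spath>1$, so almost every run with $w_0\ne w^*$ diverges exponentially.
\item[(c)] If $d\ge k_0$, then $1-\spath\le4\Gamma(\llow)$.
\item[(d)] If $\sms<1$, then $1-\spath\lesssim\Gamma(\lmin)+\delta\lmin$.
\end{enumerate}
\end{theorem}

Part (c) uses the fact that noise spread over enough directions increases the logarithm of a quadratic form. For (d), we condition on all data coordinates except the slowest and cut time into intervals on which that coordinate is anti-concentrated. The hard case of (b) has a few weakly damped directions that receive most of the noise. There we group steps into blocks with a volume-preserving limit, and transfer the growth of the limit back to the algorithm.

Appendices~\ref{app:modes}--\ref{app:div} prove Theorem~\ref{thm:each}, and Appendix~\ref{app:opt} deduces the other results.

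\section{Discussion and Conclusions}
The batch-size tradeoffs of HB and ASGD hold along individual runs, and they are sharp up to constants. One case is left open. If $\llow\gg\lmin$ and the hyperparameters satisfy both $\sms\ge1$ and $1/100<\Theta<C_*$, we prove the pathwise bound only with $\llow$. For $d\le k_0$ that bound is trivial. Our rates are asymptotic in time and concern Gaussian data and constant hyperparameters. We have not computed $k_0$, and $C_*$ comes from a compactness argument.

\appendix

\section{Second-Moment Analysis}\label{app:modes}
\subsection{Deriving the Recursion}
Work in the eigenbasis of $H$. Write the samples as $H^{1/2}\xi_{t,j}$ with $\xi_{t,j}$ standard Gaussian, and let $W_t=\frac1B\sum_j\xi_{t,j}\xi_{t,j}^\top$. For real $u$ and real or complex $y$, Isserlis's formula gives
\begin{equation}\label{eq:cov}
\E|y^\top(W_t-I)u|^2=\frac{|y|^2|u|^2+|y^\top u|^2}{B}\in\Big[\frac{|y|^2|u|^2}B,\frac{2|y|^2|u|^2}B\Big].
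\end{equation}
Let $u_t=H^{1/2}(w_t-w^*)$ and $z_t=(u_t,\beta\eta H^{1/2}\mu_{t-1})$. Then $\mathcal R(w_t)=|u_t|^2/2$ and
\begin{equation}\label{eq:rec}
z_{t+1}=\big(A+b(W_t-I)D\big)z_t,\qquad u_t=Dz_t.
\end{equation}
The matrices $A,b,D$ are block diagonal, with one block for each eigendirection, or \emph{mode}:
\[
A_i=\begin{pmatrix}1-(h+\delta)\lambda_i&-1\\(\beta h-\eps\delta)\lambda_i&\beta\end{pmatrix},\qquad
b_i=\lambda_i\begin{pmatrix}-(h+\delta)\\\beta h-\eps\delta\end{pmatrix},\qquad
D_i=\begin{pmatrix}1&0\end{pmatrix}.
\]
Write $z_t=\Phi_tz_0$. By \citet{fk}, $t^{-1}\log\|\Phi_t\|$ converges almost surely to
\[
\gamma=\lim_{t\to\infty}t^{-1}\E\log\|\Phi_t\|.
\]

The determinant of $A_i$ is $\Delta_i=1-(\eps+\delta\lambda_i)$, and its characteristic polynomial is
\[
\chi_i(r)=(r-1)(r-\beta)+\pi_i(r),\qquad\pi_i(r)=\lambda_i\big((h+\delta)r-\delta\big).
\]
Since $\pi_i(1)>0$ and $\pi_i(\beta)>0$, the polynomials $\pi_i$ and $\chi_i$ are coprime. For $s\ge1$ and $r>0$ define
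\[
K_i(s)=D_iA_i^{s-1}b_i,\qquad
\psi(s)=\frac1B\sum_iK_i(s)^2,\qquad
q_i(r)=\frac1B\sum_{s\ge1}K_i(s)^2r^{-2s}.
\]
Inverting $rI-A_i$ gives $\sum_sK_i(s)r^{-s}=-\pi_i(r)/\chi_i(r)$ for large $r$. We omit the index $i$ when the mode is fixed.

\begin{lemma}[One mode]\label{lem:mode}
If $r\le\rho(A_i)$, then $q_i(r)=\infty$. If $r>\rho(A_i)$, then $\chi(\pm r)>0$ and
\begin{equation}\label{eq:q}
Bq_i(r)=\frac1{2(r^2-\Delta)}\Big(\frac{\pi(r)^2}{\chi(r)}+\frac{\pi(-r)^2}{\chi(-r)}\Big).
\end{equation}
We always have $Bq_i(1)\ge L(\lambda_i)/2$ and $1-\rho(A_i)\le2\Gamma(\lambda_i)$. If $(h+2\delta)\lambda_i\le1$, then also $Bq_i(1)\le4L(\lambda_i)$ and $1-\rho(A_i)\ge\Gamma(\lambda_i)/2$.
\end{lemma}
\begin{proof}
The first claim follows from coprimality. Formula \eqref{eq:q} holds for any real linear $\pi$ and monic quadratic $\chi$, and by rescaling it suffices to check $r=1$. For the impulse response $y$ of $1/\chi$, the Yule--Walker equations give
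\[
\sum_sy_s^2=\frac{1+\Delta}{(1-\Delta)\chi(1)\chi(-1)},\qquad
\sum_sy_sy_{s+1}=\frac{\Tr A_i}{(1-\Delta)\chi(1)\chi(-1)}.
\]
For $\pi(r)=p_1r+p_0$, expand $\sum_s(p_1y_{s+1}+p_0y_s)^2$ and use $\chi(\pm1)=1+\Delta\mp\Tr A_i$. This gives \eqref{eq:q}.

In particular, if $\rho(A_i)<1$, then
\[
Bq_i(1)=\frac1{2(\eps+\delta\lambda)}\Big(h\lambda+\frac{(h+2\delta)^2\lambda^2}{\chi(-1)}\Big),\qquad
\chi(-1)=2(1+\beta)-(h+2\delta)\lambda\le4.
\]
This proves the lower bound on $q_i(1)$. If $(h+2\delta)\lambda\le1$, then $\chi(1)>0$, $\chi(-1)\ge1$ and $|\Delta|<1$, so $\rho(A_i)<1$ by the Jury test. The upper bound follows from $(h+2\delta)^2\lambda^2\le2h\lambda+8\delta^2\lambda^2$.

For the claims on $\rho=\rho(A_i)$ we may assume $\rho<1$. The roots satisfy $(1-r_1)(1-r_2)=h\lambda$, and $1-\rho\le1-\Delta$. If they are nonreal, then $\Delta=\rho^2$, so $1-\rho\ge(1-\Delta)/2$ and $h\lambda\ge(1-\rho)^2$. Both claims follow.

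If they are real with $r_1\ge r_2$, then $1-\Delta\le2(1-r_2)$, so $h\lambda\ge(1-\rho)(1-\Delta)/2$. When $(h+2\delta)\lambda\le1$, the trace is positive and $\rho=r_1$. For either sign of $r_2$ we then have $1-r_2\le2(1-\Delta)$, so $1-\rho\ge h\lambda/(2(1-\Delta))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:each}(a)}
Let $x=\Gamma(\lmin)/4$ and $r=1-x$. By Lemma~\ref{lem:mode}, all eigenvalues of $A$ have modulus at most $1-2x$, so $\chi_i(\pm r)\ge\chi_i(\pm1)/4$. Also $r^2-\Delta_i\ge(1-\Delta_i)/2$. Since $\delta x\le h/4$, we have $|\pi_i(\pm r)|\le|\pi_i(\pm1)|$. Hence \eqref{eq:q} gives $q_i(r)\le8q_i(1)$, and $2\sum_iq_i(r)\le64\Theta<1$.

By \eqref{eq:cov} and \eqref{eq:rec},
\[
\E|u_t|^2\le|DA^tz_0|^2+2\sum_{s<t}\psi(t-s)\,\E|u_s|^2.
\]
Multiplying by $r^{-2t}$ and taking partial sums shows that $\sum_tr^{-2t}\E|u_t|^2<\infty$. Thus $\sms\le r^2\le1-x$.\qed

\subsection{The Chaos Expansion}
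Fix a row vector $\ell$ and a state $z$, and let $F=\ell\Phi_tz$. Expand the product \eqref{eq:rec}. Each $W_s-I$ lies in the second Wiener chaos, so the terms with $j$ such factors form the component $F_{2j}$ of $F$ in the chaos of order $2j$. Terms with different sets of times are orthogonal. Put
\[
\fin(s)=|DA^sz|^2,\qquad\fout(s)=|\ell A^{s-1}b|^2/B.
\]
Applying \eqref{eq:cov} once for each factor gives, for $j\ge1$,
\begin{equation}\label{eq:chaos}
m_j\le\|F_{2j}\|_2^2\le2^jm_j,\qquad
m_j=\sum_{0\le s_1<\dots<s_j<t}\fin(s_1)\,\fout(t-s_j)\prod_{p=2}^j\psi(s_p-s_{p-1}).
\end{equation}

\section{Helper Lemmas}\label{app:helper}
We use Gaussian hypercontractivity in the form $\|F\|_4^2\le\sum_n3^n\|F_n\|_2^2$, where $F=\sum_nF_n$ is the chaos decomposition \citep[Chapter~5]{janson}. It implies that the $L^1$, $L^2$ and $L^4$ norms are equivalent on Gaussian polynomials of bounded degree.

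\begin{lemma}[From second moments to logarithms]\label{lem:log}
Let $F\ne0$ be a complex polynomial in independent standard Gaussians with $\sum_n3^n\|F_n\|_2^2\le R\|F\|_2^2$. Then
\[
\big\|\log(|F|/\|F\|_2)\big\|_2\le C(R),
\]
where $C(R)$ does not depend on the degree or on the number of variables.
\end{lemma}
\begin{proof}
Normalize $\|F\|_2=1$. Hypercontractivity and the Paley--Zygmund inequality give $\Prob(|F|\ge1/2)\ge1/(2R^2)$.

Let $X,X'$ be independent standard Gaussian vectors, and consider the entire function $\varphi(\theta)=F(X\cos\theta+X'\sin\theta)$. For real arguments, $\E\varphi(\theta)\overline{\varphi(\theta')}=\sum_n\cos^n(\theta-\theta')\|F_n\|_2^2$. By analytic continuation,
\[
\E|\varphi(\theta)|^2=\sum_n\cosh^n(2\operatorname{Im}\theta)\|F_n\|_2^2\le R
\qquad\text{for }|\operatorname{Im}\theta|\le3/4.
\]
Let $\Omega$ be the rectangle $(-1,2\pi+1)\times(-\frac12,\frac12)$ in $\mathbb C$, and let $S=1+\sup_\Omega|\varphi|$. The mean value inequality on discs of radius $1/4$ gives $\E S^2\lesssim R$.

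The function $v=\log(S/|\varphi|)$ is nonnegative and superharmonic on $\Omega$. We claim that
\begin{equation}\label{eq:harnack}
\int_0^{2\pi}v(\theta)^2\,d\theta\lesssim\min_{[0,2\pi]}v^2.
\end{equation}
By the Riesz decomposition, $v$ is a nonnegative harmonic function plus Green functions of $\Omega$ with poles at the zeros of $\varphi$. By Minkowski's inequality it suffices to check \eqref{eq:harnack} for each summand. Harnack's inequality handles the harmonic part and the poles at distance more than $1/4$ from $[0,2\pi]$. For any other pole $\theta_0$, the Green function on $[0,2\pi]$ lies between an absolute positive constant and $\log(\operatorname{diam}\Omega/|\theta-\theta_0|)$. The latter is bounded in $L^2$, which proves the claim.

For real $\theta$, the variables $\varphi(\theta)$ and $\varphi(\theta+\pi/2)$ are independent copies of $F$. Also $\varphi$ is $2\pi$-periodic and $\log^-|\varphi|\le v$. Therefore
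\begin{align*}
\Prob(|F|\ge\tfrac12)\,\E(\log^-|F|)^2
&=\E\int_0^{2\pi}(\log^-|\varphi(\theta)|)^2\,\mathbf 1\{|\varphi(\theta+\tfrac\pi2)|\ge\tfrac12\}\,\frac{d\theta}{2\pi}\\
&\lesssim\E\log^2(2S)\lesssim R.
\end{align*}
Finally, $\log^+|F|\le|F|$.
\end{proof}

\begin{lemma}[Jensen gap]\label{lem:jensen}
Let $Y\ge0$ be a nonzero Gaussian polynomial of degree at most $8$. Then $\|\log(Y/\E Y)\|_2\lesssim1$ and $\log\E Y-\E\log Y\lesssim\Var(Y)/(\E Y)^2$.
\end{lemma}
\begin{proof}
Normalize $\E Y=1$. The first claim follows from Lemma~\ref{lem:log} and $\|Y\|_2\eqsim1$. For the second, use $y-1-\log y\le4(y-1)^2(1+|\log y|)$, Cauchy--Schwarz, and $\|Y-1\|_4^2\lesssim\Var(Y)$.
\end{proof}

\begin{lemma}[Two-term sequences]\label{lem:turan}
Let $y_s$ solve a second-order linear recurrence with constant coefficients, whose characteristic roots have moduli in $[e^{-N/t},e^{N/t}]$. For every interval $\mathcal I\subseteq\{0,\dots,t\}$ with at least $\max\{2,t/N\}$ points,
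\[
\max_{0\le s\le t}|y_s|^2\le\frac{C(N)}{|\mathcal I|}\sum_{s\in\mathcal I}|y_s|^2.
\]
\end{lemma}
\begin{proof}
Divide $y_s$ by $r_1^s$, where $r_1$ is one root. The roots become $1$ and $e^\theta$, with $|\operatorname{Re}\theta|\le2N/t$ and $|\operatorname{Im}\theta|\le\pi$. Suppose the constant is unbounded along a sequence of examples, and pass to subsequences as needed. If $t$ is bounded, two consecutive values determine all others with bounded coefficients. So $t\to\infty$.

If $t|\theta|\to\infty$, the basis $1,e^{s\theta}$ has moduli bounded above and below and is asymptotically orthogonal on $\mathcal I$. If $t\theta\to\theta_0$, use the basis $1,\ t^{-1}\sum_{j<s}e^{j\theta}$. As functions of $x=s/t$, these converge uniformly to $1$ and $\int_0^xe^{\theta_0x'}dx'$, which are independent on every interval. In both cases the basis is bounded and its normalized Gram matrix on $\mathcal I$ stays nondegenerate. This is a contradiction.
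\end{proof}

Applied term by term, the lemma also covers sums of squares of such sequences, such as $\fin$, $\fout$ and $\psi$.

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
In this proof constants may depend on everything except $t$. Write $\Phi_t=\Phi''\,\Xi\,\Phi'$, where $\Phi'$ and $\Phi''$ consist of the first two and the last two factors. Coprimality makes $b_i$ and $A_ib_i$ independent, and $D_i$ and $D_iA_i$ are independent by inspection. Since $\psi(1)>0$ and $u_0\ne0$, \eqref{eq:cov} gives, for all $\ell$ and $z$,
\begin{align*}
\E(\ell\Phi'z_0)^2&\ge\big(|\ell Ab|^2+\psi(1)|\ell b|^2\big)|u_0|^2/B\gtrsim|\ell|^2,\\
\E|D\Phi''z|^2&\ge\psi(1)\big(|DAz|^2+\psi(1)|Dz|^2\big)\gtrsim|z|^2.
\end{align*}
The reverse bounds are immediate. Thus $\E|u_t|^2\eqsim\E\|\Xi\|^2$, whose exponential rate is the spectral radius of the covariance recursion.

Two conditional applications of Lemma~\ref{lem:jensen} show that $\log|u_t|-\log\|\Xi\|$ is bounded in $L^2$. By Chebyshev's inequality and Borel--Cantelli it is almost surely $o(t)$. Hence
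\[
\spath=e^{2\gamma},
\]
and $\spath\le\sms$ by Jensen's inequality.
\end{proof}

\section{Pathwise Lower Bounds}\label{app:path}
\subsection{Noise in Many Modes}
\begin{lemma}\label{lem:many}
There is an absolute integer $k_0$ such that $\sum_i\min\{q_i(r),1\}\ge k_0$ implies $\gamma\ge\log r$.
\end{lemma}
\begin{proof}
We use only the block structure of \eqref{eq:rec}, so we may divide $A$ and $b$ by $r$ and assume $r=1$. Define
\[
P_i=\sum_{s<n}(D_iA_i^s)^\top D_iA_i^s,\qquad
\theta_i=\min\Big\{1,\frac B{b_i^\top P_ib_i}\Big\},\qquad
V=\bigoplus_i(\theta_iP_i)^{1/2},
\]
with $n$ so large that $\sum_i\theta_ib_i^\top P_ib_i\ge(k_0-1)B$. Telescoping gives $|Vz|^2\le|VAz|^2+|u|^2$, where $u=Dz$. It suffices to show that one step $z\mapsto z^+$ satisfies $\E\log|Vz^+|^2\ge\log|Vz|^2$. This is clear if $u=0$, so normalize $|u|=1$.

Write $Vz^+=y+e$, where $y=VAz$ and $e=Vb(W-I)u$. The columns of $Vb$ are orthogonal, with squared norms at most $B$. By \eqref{eq:cov}, $e$ is centered, has covariance at most $2I$, and satisfies $\E|e|^2\ge k_0-1$. Let $e_\parallel$ be its coordinate along $y$ (along any direction if $y=0$), and let $e_\perp$ be the remainder. Then
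\[
|Vz^+|^2=(|y|+e_\parallel)^2+|e_\perp|^2,\qquad\E e_\parallel^2\le2,\qquad\E|e_\perp|^2\ge k_0-3.
\]
We show that the expected logarithm is at least $\log(|y|^2+1)$.

For $1\le m\le k_0-3$, put $Y=(|y|+e_\parallel)^2+m|e_\perp|^2/\E|e_\perp|^2\le|Vz^+|^2$. Then $\E Y\ge|y|^2+m$, and hypercontractivity gives $\Var Y\lesssim|y|^2+m^2$. If $|y|\ge m$, Lemma~\ref{lem:jensen} gives an absolute constant $C_0$ with
\[
\E\log Y\ge\log(|y|^2+m)-\frac{C_0}{|y|^2+m}\ge\log(|y|^2+1)+\frac{m-1-C_0}{|y|^2+m}.
\]
Fix $m=C_0+1$. If $|y|<m$, the same lemma gives $\E\log|Vz^+|^2\ge\log(k_0-3)-O(1)$. This exceeds $\log(m^2+1)$ for a large absolute $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:each}(c)]
Let $r>e^\gamma$. By Lemma~\ref{lem:many}, one of the last $k_0$ modes has $q_i(r)<\infty$. Lemma~\ref{lem:mode} gives $1-r<1-\rho(A_i)\le2\Gamma(\llow)$. Let $r\downarrow e^\gamma$ and use $1-e^{2\gamma}\le2(1-e^\gamma)$.
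\end{proof}

\subsection{A Single Eigenvalue}
\begin{lemma}\label{lem:single}
Let $r\ne0$ be an eigenvalue of $A$, and let $t\ge1$ satisfy $\sum_{s=1}^{t-1}\psi(s)|r|^{-2s}\le1/36$. Then $\gamma\ge\log|r|-C/t$ for an absolute constant $C$.
\end{lemma}
\begin{proof}
Rescale so that $|r|=1$, and let $\ell$ be a left eigenvector. Then $\fout$ is constant, so $m_{j+1}\le m_j/36$ in \eqref{eq:chaos}. Hence $\sum_{j\ge1}9^j\|F_{2j}\|_2^2\le36m_1$, and Lemma~\ref{lem:log} applies with $R=36$. Since $\|F\|_2\ge|\E F|=|\ell z|$, we obtain $\E\log|\ell\Phi_tz|\ge\log|\ell z|-C$ for every $z$. Iterate over blocks of length $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:each}(d)}
Work with mode $d$. Write $\lambda=\lmin$, $K=K_d$ and $g=\Gamma(\lambda)+\delta\lambda$. We may assume $g\le1/4$, and we set $T=\lceil1/g\rceil$. Let $\ell$ be a left eigenvector of $A_d$ for an eigenvalue $r$ of maximal modulus. Stability and Lemma~\ref{lem:mode} give $1-2g\le|r|<1$, so $|r|^T\eqsim1$. It suffices to prove, for every $z$, that
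\begin{equation}\label{eq:goal}
\E\log|\ell\Phi_Tz|\ge\log|\ell z|-O(1).
\end{equation}

\paragraph{Step 1: the response is spread over time.}
Let $\bar K=\max_{1\le s\le T}|K(s)|$. We claim that
\begin{equation}\label{eq:spread}
T\bar K^2\lesssim\sum_{s\ge1}K(s)^2.
\end{equation}
If $h\lambda\ge(1-\Delta)^2$, then $1-\Delta=\Gamma(\lambda)\le g$. Both roots have moduli in $[1-g,1]$, and Lemma~\ref{lem:turan} applies.

Otherwise let $r_1$ be the root nearer to $1$, so that $|1-r_1|\le\sqrt{h\lambda}\le1-\Delta$. With $U_s=\sum_{j<s}r_1^jr_2^{s-1-j}$,
\[
K(s)=-h\lambda U_s-\delta\lambda(U_s-U_{s-1}),\qquad U_s-U_{s-1}=r_2^{s-1}-(1-r_1)U_{s-1}.
\]
Since $\Delta>-1/4$, we have $|U_s|\le(1-\sqrt{|\Delta|})^{-1}\lesssim(1-\Delta)^{-1}$. Thus $\bar K\lesssim g$, while $\sum_sK(s)^2\ge L(\lambda)/2\gtrsim g$. This proves \eqref{eq:spread}.

\paragraph{Step 2: conditional second moments.}
Let $\mathcal G$ be generated by the first $d-1$ coordinates of all the $\xi_{t,j}$. Use primes for the system restricted to the first $d-1$ modes, and write
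\[
W_t=\begin{pmatrix}W_t'&\omega_t\\\omega_t^\top&1+\upsilon_t\end{pmatrix}.
\]
Given $\mathcal G$, the vector $\omega_t$ is in the first chaos with covariance $W_t'/B$, and $\upsilon_t$ is in the second chaos with variance $2/B$. Mode $d$ receives the noise $n_t=\upsilon_tu_{t,d}+\omega_t^\top u_t'$. The primed system receives the input $b'\omega_tu_{t,d}$.

Let $\Phi'_{t,s}$ be the product of the primed factors at times $s+1,\dots,t-1$. Define
\[
\vartheta(t,t)=2/B,\qquad
\vartheta(t,s)=B^{-2}\big\|(W_t')^{1/2}D'\Phi'_{t,s}b'(W_s')^{1/2}\big\|_{\mathrm{Frob}}^2\quad(s<t).
\]
Put $X_t=\E[u_{t,d}^2\mid\mathcal G]$ and $N_t=\E[n_t^2\mid\mathcal G]$. Orthogonality of martingale differences gives
\begin{equation}\label{eq:loop}
X_t=x_t+\sum_{s<t}K(t-s)^2N_s,\qquad N_t=y_t+\sum_{s\le t}\vartheta(t,s)X_s.
\end{equation}
Here $x_t,y_t\ge0$ are the contributions of the initial state when $\omega$ and $\upsilon$ are set to zero at all earlier times.

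The variables $\vartheta(t,s)$ and $X_s$ are independent. Start from a state with $x_0>0$, take expectations in \eqref{eq:loop}, and sum over $t$. The sums are finite because $\sms<1$, so
\begin{equation}\label{eq:gain}
\Big(\sum_{s\ge1}K(s)^2\Big)\sum_{t\ge0}\E\vartheta(t,0)<1.
\end{equation}

\paragraph{Step 3: cutting time.}
For an interval $\mathcal I\subseteq[0,T)$ let $Z(\mathcal I)=\bar K^2\sum_{s,t\in\mathcal I,\,s\le t}\vartheta(t,s)$. Call $\mathcal I$ \emph{good} if it is a single point or if $Z(\mathcal I)\le1/18$. Partition $[0,T)$ greedily into maximal good intervals. The partition is $\mathcal G$-measurable. The union of two consecutive intervals has $Z>1/18$, and $Z$ is superadditive. So there are at most $1+36Z([0,T))$ intervals. By \eqref{eq:spread} and \eqref{eq:gain}, their expected number is $O(1)$.

Fix one of these intervals. Condition on $\mathcal G$ and on the state $z$ at its start, restart \eqref{eq:loop} there, and let $F$ be $\ell$ applied to the state at its end. The polynomial $\tilde F=\sum_n3^{n/2}F_n$ is obtained by replacing $(\omega_t,\upsilon_t)$ with $(\sqrt3\,\omega_t,3\upsilon_t)$. The moments of the modified system satisfy
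\[
\tilde X_t=x_t+\sum_{s<t}K(t-s)^2\tilde N_s,\qquad
\tilde N_t\le9\Big(y_t+\sum_{s\le t}\vartheta(t,s)\tilde X_s\Big).
\]
Summing over $\mathcal I$ gives $\sum\tilde N_t\le9\sum N_t+9Z(\mathcal I)\sum\tilde N_t$, and the last term is absent when $\mathcal I$ is a single point. Hence $\sum\tilde N_t\le18\sum N_t$.

Since $|r|^T\eqsim1$, we have $\|F\|_2^2\eqsim|\ell z|^2+|\ell b_d|^2\sum N_t$, and likewise for $\tilde F$. So $\|\tilde F\|_2\lesssim\|F\|_2$, and Lemma~\ref{lem:log} gives $\E\log|F|\ge\log|\ell z|-O(1)$. Adding these bounds over the intervals and averaging over $\mathcal G$ proves \eqref{eq:goal}.\qed

\section{The Divergence Threshold}\label{app:div}
We prove Theorem~\ref{thm:each}(b) by showing that $\gamma\le0$ implies $\Theta\lesssim1$. We use the following result.

\medskip\noindent\textbf{Furstenberg's theorem} \citep[Theorem~8.6]{furstenberg}. \emph{Let $M_1,M_2,\dots$ be i.i.d.\ in $\mathrm{SL}_m(\mathbb R)$ with $\E\log\|M_1\|<\infty$. Suppose the closed group generated by the support of $M_1$ is noncompact and preserves no finite union of nonzero proper subspaces. Then $\lim_nn^{-1}\E\log\|M_n\cdots M_1\|>0$.}

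\subsection{Reduction to Weak Damping}
Assume $\gamma\le0$. Lemma~\ref{lem:single} with $t=1$ gives $\rho(A)\lesssim1$. Taking the trace of $A_1$ then gives $(h+\delta)\lmax\lesssim1$. Lemma~\ref{lem:many} with $r\downarrow1$ gives
\begin{equation}\label{eq:capped}
\sum_i\min\{q_i(1),1\}\le k_0.
\end{equation}
Since $Bq_i(1)\ge L(\lambda_i)/2$ and $L$ is nondecreasing, it remains to show $L(\lmax)\lesssim B$. Set
\[
\nu=h\lmax/B,\qquad\bar\eps=\eps+\delta\lmax.
\]
Because $L(\lmax)\le\delta\lmax+B\nu/\bar\eps$, it suffices to prove $\nu\lesssim\bar\eps$.

Suppose instead that there is a sequence of instances $(d,H,B,\eta,\beta,\zeta)$ with $\gamma\le0$ and $\nu/\bar\eps\to\infty$. As $\nu\lesssim1$, we have $\bar\eps\to0$. All determinants $\Delta_i$ lie in $[1-\bar\eps,1]$. In the rest of this appendix, limits are taken along this sequence, and we pass to subsequences freely. Constants may depend on the sequence but not on its member.

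\subsection{Choosing the Block Length}
Let $T$ be the least integer $T\ge12$ such that $\rho(A)^T\ge2$ or $\sum_{s\le T}\psi(s)\ge1$. We first show that $T$ is eventually finite and
\begin{equation}\label{eq:Teps}
T\bar\eps\to0.
\end{equation}
Otherwise $T>t:=\lfloor c/\bar\eps\rfloor$ along a subsequence, for a fixed $c>0$. The roots of $A_1$ then have moduli $e^{O(1/t)}$, and $\sum_{s\le t}K_1(s)^2\le B$. By Lemma~\ref{lem:turan}, the sums of $K_1^2$ over successive windows of length $t$ grow by at most a constant factor. Hence $q_1(1+x)\lesssim1$ for $x=C/t\eqsim\bar\eps$ and a large constant $C$.

On the other hand, $\pi_1(1+x)\ge h\lmax\ge\nu\gg x(x+\eps)$, so $\chi_1(1+x)\le2\pi_1(1+x)$. Formula \eqref{eq:q} gives $q_1(1+x)\gtrsim\nu/\bar\eps\to\infty$. This contradiction proves \eqref{eq:Teps}.

By minimality of $T$ and $\rho(A)\lesssim1$, we have $\rho(A)^T\lesssim1$. With \eqref{eq:Teps}, this shows that all eigenvalues of $A$ have moduli $e^{O(1/T)}$. So Lemma~\ref{lem:turan} applies to every mode on $[0,nT]$, with constants depending on $n$.

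Let $\sigma_i=B^{-1}\sum_{s\le T}K_i(s)^2$. Then $\sigma_i\lesssim1$. For $T=12$ this holds because $A_i$ and $b_i$ have bounded entries. For $T>12$ it follows from minimality and Lemma~\ref{lem:turan}.

If $q_i(1)<1$, the roots of $A_i$ have moduli in $[1-\bar\eps,1]$, and Lemma~\ref{lem:turan} on a window of length $\lceil1/\bar\eps\rceil$ gives $\sigma_i\lesssim T\bar\eps\,q_i(1)$. By \eqref{eq:capped} and \eqref{eq:Teps}, the sum of these $\sigma_i$ tends to zero, and at most $k_0$ modes remain. Along a subsequence there are therefore sets $J$ of a fixed size $k\le k_0$ such that
\begin{equation}\label{eq:J}
\sigma_i\eqsim1\quad(i\in J),\qquad\sum_{i\notin J}\sigma_i\to0.
\end{equation}

If $k=0$, then eventually $\rho(A)^T\ge2$, and $\sum_{s\le nT}\psi(s)\to0$ for each fixed $n$. Lemma~\ref{lem:single} gives $T\gamma\ge\log2-C/n>0$ for large $n$, a contradiction. Hence $k\ge1$.

\subsection{Anti-concentration over a Block}
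\paragraph{Coordinates.}
For each $i\in J$, change the second coordinate of the mode so that $A_i$ has equal diagonal entries, keeping $D_i=(1\ \,0)$. Then, for a real number $\varpi$,
\[
A_i^s=\begin{pmatrix}c_s&f_s\\\varpi f_s&c_s\end{pmatrix},\qquad c_s=\tfrac12\Tr A_i^s,\qquad c_s^2-\varpi f_s^2=\Delta_i^s.
\]
Scale the second coordinate so that $\max_{0\le s\le T}|f_s|=1$. The last identity gives $|\varpi|\lesssim1$. The eigenvalue bound and Lemma~\ref{lem:turan} give $|c_s|+|f_s|\lesssim_n1$ for $s\le nT$.

A direct calculation gives $D_iA_i^{-1}b_i=-\delta\lambda_i/\Delta_i=O(\bar\eps)$. If $b_*$ is the second coordinate of $A_i^{-1}b_i$, then $K_i(s)=b_*f_s+O(\bar\eps)$ for $s\le T$. By \eqref{eq:J} and Lemma~\ref{lem:turan}, $\max_{s\le T}K_i(s)^2\eqsim B/T\gg\bar\eps^2$. Hence, uniformly for $0\le s\le nT$,
\begin{equation}\label{eq:normal}
b_*^2\eqsim B/T,\qquad A_i^{s-1}b_i=b_*\big((f_s,c_s)^\top+o(1)\big).
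\end{equation}
Let $\Pi$ be the projection onto the modes in $J$. From now on, norms on its range refer to these coordinates.

\begin{lemma}\label{lem:block}
For each $n\ge1$ there is a constant $C_n$ such that, far enough along the sequence, all real $\ell$ and $z$ satisfy
\begin{equation}\label{eq:block}
\E\log|\ell\Phi_{nT}z|\ge\log\big(|\ell\Pi|\,|\Pi z|\big)-C_n.
\end{equation}
If $\ell$ and $z$ are unit vectors supported on $J$, then $\|\ell\Phi_{nT}z\|_2\le C_n$ and $\big\|\log|\ell\Phi_{nT}z|\big\|_2\le C_n$.
\end{lemma}
\begin{proof}
Constants here may depend on $n$. We first show that
\begin{equation}\label{eq:mix}
\psi(s)+\sum_{0<j<s}\psi(j)\psi(s-j)\gtrsim1/T\qquad(T/3\le s\le nT).
\end{equation}
Fix $i\in J$. By \eqref{eq:normal}, $\psi(s)\gtrsim(f_s+o(1))^2/T$. This proves \eqref{eq:mix} if $|f_s|\ge\tau$, for any fixed $\tau>0$.

If $|f_s|<\tau$ and $\tau$ is small, then $|c_s|\ge1/2$. The identity $A_i^{s-j}=A_i^sA_i^{-j}$ gives $\Delta_i^jf_{s-j}=f_sc_j-c_sf_j$, so $|f_{s-j}|\ge|f_j|/2-O(\tau)$. By Lemma~\ref{lem:turan}, the average of $f_j^2$ over $1\le j<T/3$ is bounded below. Since $|f_j|\le1$ there, a constant fraction of these $j$ have $|f_j|\gtrsim1$. For small $\tau$ they also have $|f_{s-j}|\gtrsim1$, and \eqref{eq:mix} follows.

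Now apply \eqref{eq:chaos} to $F=\ell\Phi_{nT}z$, and put
\[
S=T\max_{0\le s\le T}\fin(s)\max_{1\le s\le T}\fout(s).
\]
By Lemma~\ref{lem:turan}, $\psi\lesssim1/T$ on $[1,nT]$, and $m_j\le SC^j/j!$. For a lower bound, keep only the terms of $m_2$ and $m_3$ with $s_1\le T/3$ and $nT-s_j\le T/3$. Then \eqref{eq:mix} and Lemma~\ref{lem:turan} give $m_2+m_3\gtrsim S$. Therefore
\[
\sum_{j\ge0}9^j\|F_{2j}\|_2^2\lesssim|\E F|^2+S\lesssim\|F\|_2^2,
\]
so Lemma~\ref{lem:log} applies.

Finally, $\max_{0\le s\le T}|xc_s+yf_s|\gtrsim|x|+|y|$, by evaluating at $s=0$ and at an index with $|f_s|=1$. With \eqref{eq:normal} and Lemma~\ref{lem:turan}, this gives $S\gtrsim|\ell\Pi|^2|\Pi z|^2$ and proves \eqref{eq:block}. For unit vectors supported on $J$, also $|\E F|^2+S\lesssim1$, which gives the remaining claims.
\end{proof}

\subsection{The Limiting Product}
Let $\Phi^J_t$ be the product of the $J\times J$ blocks of the factors in \eqref{eq:rec}. For fixed $n$,
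\begin{equation}\label{eq:restrict}
\E\|\Pi\Phi_{nT}\Pi-\Phi^J_{nT}\|^2\to0.
\end{equation}
Indeed, their expansions differ only in that $\Phi^J_{nT}$ uses $\operatorname{diag}(K_i(s)\mathbf 1_{i\in J})$ in place of $\operatorname{diag}(K_i(s))$ between noise factors. The difference of the terms of order $j$ telescopes into $j-1$ pieces. Each obeys the upper bound \eqref{eq:chaos} with one factor $\psi$ replaced by $B^{-1}\sum_{i\notin J}K_i^2$, which is $o(1/T)$ by \eqref{eq:J} and Lemma~\ref{lem:turan}. The total is $o(1)\sum_jj^2C^j/j!$.

By Lemma~\ref{lem:block} and \eqref{eq:restrict}, $\Phi_T^J$ has bounded second moments. Along a subsequence it converges in law to a random $2k\times2k$ matrix $M$, and $\E M=\lim\Pi A^T\Pi$. We verify the hypotheses of Furstenberg's theorem.

\emph{Determinant.} With $H_J$ and $W_{t,J}$ the principal submatrices on $J$, the factor at time $t$ has determinant $\det(\beta I-\delta H_JW_{t,J})$. Since $\E\sum_{t<T}\|\eps I+\delta H_JW_{t,J}\|\le kT\bar\eps\to0$, we get $\det M=1$ almost surely. Similarly, $\det\E M=\lim\prod_{i\in J}\Delta_i^T=1$.

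\emph{Invariant subspaces.} The logarithmic bound in Lemma~\ref{lem:block} implies
\begin{equation}\label{eq:nozero}
\Prob(\ell Mz=0)=0\qquad\text{for all }\ell\ne0,\ z\ne0.
\end{equation}
So $Mz$ almost surely avoids any given finite union of proper subspaces, and no such union is invariant.

\emph{Noncompactness.} If the group were compact, $M$ would be orthogonal in some fixed inner product. Then $\E M$ would be a contraction of determinant one, hence orthogonal. Strict convexity would force $M=\E M$ almost surely, contradicting \eqref{eq:nozero}.

Thus $\E\log\|M_n\cdots M_1\|\to\infty$ for independent copies of $M$. Fix $n$ for which this exceeds $C_1+2$, where $C_1$ is the constant of Lemma~\ref{lem:block} for one block. By \eqref{eq:restrict}, $\Pi\Phi_{nT}\Pi$ converges in law to $M_n\cdots M_1$. Its log norm is bounded in $L^2$ by Lemma~\ref{lem:block}. So, far enough along the sequence,
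\[
\E\log\|\Pi\Phi_{nT}\Pi\|\ge C_1+1.
\]

Write $\Phi_{(n+1)T}=\hat\Phi\,\Phi_T$, where $\hat\Phi$ is an independent copy of $\Phi_{nT}$. Given $\hat\Phi$, choose a unit row vector $e$ with $|e\Pi\hat\Phi\Pi|=\|\Pi\hat\Phi\Pi\|$. Apply \eqref{eq:block} to $\Phi_T$ with $\ell=e\Pi\hat\Phi$. For every $z$ with $\Pi z\ne0$,
\[
\E\log|\Pi\Phi_{(n+1)T}z|\ge\log|\Pi z|+\E\log\|\Pi\hat\Phi\Pi\|-C_1\ge\log|\Pi z|+1.
\]
Iterating gives $\gamma>0$. This contradiction proves Theorem~\ref{thm:each}(b).\qed

\section{Optimizing the Hyperparameters}\label{app:opt}
Let $G$ denote $G_{\mathrm{HB}}$ or $G_{\mathrm{ASGD}}$, according to the algorithm. The ratio $\Psi(x)/x$ is nondecreasing and $\Psi(x)/x^2$ is nonincreasing. Hence $\Psi$ and $\Psi^{-1}$ preserve comparisons up to constants. Also $\Psi(x)\le x\Tr(H)$, so
\begin{equation}\label{eq:G}
G_{\mathrm{ASGD}}(\lambda)\ge G_{\mathrm{HB}}(\lambda)\ge\delta_*\lambda\qquad(0<\lambda\le\lmax).
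\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:hb} and~\ref{thm:asgd}]
\emph{Upper bounds on the gaps.} Only choices with $\spath<1$ matter, and these have $\Theta\lesssim1$ by Theorem~\ref{thm:each}(b). If $d<k_0$, then $G(\llow)\ge1/k_0$ and the bound on $\aall$ is trivial. By parts (c) and (d), it suffices to show that $\Theta\lesssim1$ implies
\[
\Gamma(\lambda)+\delta\lambda\lesssim G(\lambda)\qquad(0<\lambda\le\lmax).
\]
First, $\Gamma(\lambda)\le\sqrt{h\lambda}\lesssim\sqrt{\lambda/\lmax}$. For HB, $\delta=0$ and $\Gamma(\lambda)\le\eta\lambda\lesssim B\lambda/\Tr(H)$, as required.

For ASGD, $L(\lambda_i)\ge\delta\lambda_i$ gives $\delta\lesssim\delta_*$, so $\delta\lambda\lesssim G(\lambda)$ by \eqref{eq:G}. We may therefore assume that $x=\Gamma(\lambda)\ge2\delta\lambda$. Then $\eps\ge x/2$ and $h\ge x\eps/\lambda$, so
\[
B\gtrsim\sum_i\frac{h\lambda_i}{\eps+\delta\lambda_i}
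\ge\frac x\lambda\sum_i\frac{\eps\lambda_i}{\eps+\delta\lambda_i}
\gtrsim\frac{\Psi(x)}\lambda.
\]
Thus $x\lesssim\Psi^{-1}(B\lambda)$.

\emph{Attaining the gaps.} Let $x=G(\lmin)$ and $c=10^{-3}$, and take
\[
\eps=\frac{cx}4,\qquad h=\frac{c^2x^2}{\lmin},\qquad
\delta=\begin{cases}0&\text{for HB},\\c\delta_*&\text{for ASGD}.\end{cases}
\]
By \eqref{eq:G}, $\delta\lmin\le cx$. Hence $\beta h>\eps\delta$ and $\Gamma(\lmin)\ge cx/4$. Also $(h+\delta)\lmax\le c^2+c$. For HB, $\sum_iL(\lambda_i)=4cx\Tr(H)/\lmin\le4cB$. For ASGD,
\[
\sum_iL(\lambda_i)\le\delta\Tr(H)+4c\,\Psi(x)/\lmin\le5cB.
\]
In both cases $\Theta\le7c$, and Theorem~\ref{thm:each}(a) gives $\ams\ge cx/16$.

\emph{The critical batch size.} We have $G_{\mathrm{ASGD}}(\lmin)\eqsim\kappa^{-1/2}$ exactly when
\[
B\gtrsim\frac{\Psi(\kappa^{-1/2})}{\lmin}=\sum_i\frac{\lambda_i}{\sqrt{\lmin\lmax}+\delta_*\lmax\lambda_i}.
\]
The sum is at least $B^{\mathrm{crit}}_{\mathrm{ASGD}}$, because $\delta_*\lmax\le1$. Conversely, if $B\gtrsim B^{\mathrm{crit}}_{\mathrm{ASGD}}\ge\Tr(H)/(2\lmax)$, then $\delta_*\lmax\eqsim1$ and the sum is of order $B^{\mathrm{crit}}_{\mathrm{ASGD}}$.
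\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here $\llow\eqsim\lmin\eqsim d^{-a}$, so all three gaps are of order $G(\lmin)$.

For $a>1$ we have $\Tr(H)\eqsim\delta_*\eqsim1$, which gives the HB formula. Splitting the sum at $i=x^{-1/a}$ shows that $\Psi(x)\eqsim x^{2-1/a}$ for $d^{-a}\lesssim x\le1$. Since $\Psi^{-1}(B\lmin)\gtrsim d^{-a}$, this gives the ASGD formula when $\Psi^{-1}(B\lmin)\le1$. Otherwise $Bd^{-a}\gtrsim1$, and both sides are of order $d^{-a/2}$.

For $0\le a<1$, let $x=B\lmin/\Tr(H)\eqsim B/d$. Every $i\ge d/2$ has $\delta_*\lambda_i\lesssim x$, and these modes carry a constant fraction of the trace. Hence $\Psi(x)\eqsim x\Tr(H)=B\lmin$, and the two algorithms have gaps of the same order.
\end{proof}

\end{document}
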